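# Information-Theoretic Trapdoors for Learning: Unlimited Key Reuse and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DAUnTLeSS framework of Xiao and Devadas, a user passes every training sample through one secret random transformation, and an untrusted server learns from the result. They asked whether such a transformation can act as a trapdoor against a computationally unbounded adversary. We show that it can when the adversary is not told which record produced which ciphertext. On every finite domain there is a data-independent transformation under which finitely many ciphertexts suffice for learning, while an *infinite* stream of labeled ciphertexts reveals only the label frequency, up to any prescribed statistical distance.

We then determine what secrecy costs. Once the features must be hidden, the role of the VC dimension passes to the *crossing number* of the concept class. It gives the optimal capacity of the server's model class within a factor of two (up to an additive one), and the optimal learning curve of arbitrary learners within logarithmic factors. For linear classifiers on $d$ bits, secrecy beyond a constant multiple of the training set size requires exponentially many samples.

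## 1 Introduction

A data owner who wants someone else to train a model must hand over something to train on. Homomorphic encryption hides the data, but it changes the training procedure and rests on computational assumptions. Local noise keeps the procedure and damages the data. A third option, known as instance encoding or learnable encryption, sends each sample through a fixed secret map and lets the server learn on the images.

Xiao and Devadas [XD21] studied this option against unbounded adversaries. They observed that the server's learning task and the adversary's inversion task seem to need comparable numbers of samples, and asked whether an information-theoretic *trapdoor* can separate the two. We study the following form of their question: can a server learn from $m$ ciphertexts while $n\gg m$ ciphertexts under the same key reveal almost nothing?

Let $\mathcal X$ be a feature domain with $N\ge2$ points, and let $C\subseteq\{0,1\}^{\mathcal X}$ be a nonempty concept class. A *source* is a distribution $P$ on $\mathcal X\times\{0,1\}$. It may be a population, or the empirical distribution of a private dataset from which the user draws records independently, as in [XD21]. It is *realizable* if $y=c(x)$ for some $c\in C$.

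A *scheme* consists of a random key $K$ that is independent of the data, a distribution $T_K(x)$ on a ciphertext space $\mathcal Z$ for each key and feature, and a learner. The server and the adversary see

$$\mathrm{View}_n(P)=\big((z_1,y_1),\dots,(z_n,y_n)\big),\qquad (x_i,y_i)\sim P,\quad z_i\sim T_K(x_i),\tag{1}$$

where the draws are independent given $K$. The learner, which has no key, turns $\mathrm{View}_m(P)$ into a model $f:\mathcal Z\to\{0,1\}$. The user predicts with $f\circ T_K$. The *learning curve* is

$$\mathrm{err}(m)=\sup_{P\text{ realizable}}\Pr[f(z)\ne y],\qquad (x,y)\sim P,\quad z\sim T_K(x),\tag{2}$$

with the probability taken over all randomness.

We sometimes let the user remove noise at prediction time, by drawing $z$ in (2) from a distribution $T_K^*(x)\le R\cdot T_K(x)$. We call the positive integer $R$ the *denoising factor*. Unless stated otherwise $R=1$, so training and prediction use the same transformation. All spaces are standard Borel, $\log$ has base two, and distance means total variation distance.

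### 1.1 Challenges

**Unknown Frequencies:** With unlimited ciphertexts, the adversary learns the mixture $\sum_xP(x)T_K(x)$ exactly. Homophonic ciphers flatten this mixture by fitting the key to $P$. Our key is drawn before $P$ is known.

**Visible Labels:** Labels separate the mixture into its two class-conditional parts. Each part must look the same whether its class contains one feature value or many, and the key does not know the classes.

**Arbitrary Learners:** A lower bound must cover randomized nonlinear transformations and improper learners. The adversary has no encryption oracle and no matched plaintext–ciphertext pairs.

### 1.2 Paper Organization and Contributions

Section 2 is a warm-up. If the domain can be ordered so that each concept changes value at most $k$ times, then order-revealing encryption hides the features of any prescribed number of samples, with $\mathrm{err}(m)\le(k+1)/(m+1)$. The least such $k$ is the crossing number $\mathrm{cr}(C)$. With labels attached, this scheme still reveals up to $k+1$ probabilities.

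Sections 3 and 4 construct the trapdoor (Theorem 1). One key serves for infinitely many labeled samples, reveals only the label frequency, and lets the server learn every concept.

Section 5 proves converses. For linear classifiers, an advantage beyond a constant factor costs exponentially many samples (Theorem 2). For every class, the learning curve of Section 2 is optimal within a factor $O(\log^2N)$ (Theorem 3). A class, finite or infinite, admits feature-secret schemes of bounded capacity if and only if its crossing number is finite (Theorem 4 and Corollary 2). Section 6 discusses related works and Section 7 concludes.

These results concern information and sample complexity, and we claim no computational saving for the user. Each ciphertext encodes one record, so the lower bounds do not cover mixing several records.

## 2 Warm-up: Ordered Domains

**Definition 1 (Secrecy).** *Let $n\le\infty$, and let $\Lambda$ be a function of the source. A scheme is $(n,\delta)$-secret up to $\Lambda$ if there are distributions $\mathrm{Sim}(\lambda)$ such that $\mathrm{View}_n(P)$ is within $\delta$ of $\mathrm{Sim}(\Lambda(P))$ for every realizable $P$. It is label-only secret if this holds with $\Lambda(P)=P(y=1)$. It is $(n,\delta)$-feature-secret if $(z_1,\dots,z_n)$ is within $\delta$ of one fixed distribution for all sources.*

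Secrecy up to $\Lambda$ controls PAC inference in the sense of [XD21]. Draw a realizable dataset from any prior, tell the adversary any of its records, and use its empirical distribution as the source. Any reconstruction attack then succeeds with probability at most $\delta$ more than an attack that sees only those records and $\Lambda$.

**Definition 2 (Crossing Number [Wel88]).** *$\mathrm{cr}(C)$ is the least $k$ for which $\mathcal X$ has an ordering along which every $c\in C$ changes value at most $k$ times.*

Identify $\mathcal X$ with $\{1,\dots,N\}$ in an optimal order, and put $k=\mathrm{cr}(C)$. Algorithm 1 combines small-domain order-revealing encryption, in the style of [LW16], with random tie-breaking [Ker15].

---

**Algorithm 1** Order-Revealing Transformation

**Input:** $n<\infty$ and $\delta>0$. Put $B=\lceil n^2/\delta\rceil$ and $L=NB$.

1. *Key.* Draw a uniform permutation $\rho$ of $[L]$. For each $u<v$ in $[L]$, draw a uniform bit $s_{uv}$ and set $s_{vu}=s_{uv}\oplus\mathbf 1[\rho^{-1}(u)<\rho^{-1}(v)]$.
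2. *Transformation.* Given $x$, draw a uniform $\nu\in[B]$. Form the index $j=(x-1)B+\nu$, and set $u=\rho(j)$.

**Output:** The ciphertext $(u,(s_{uv})_{v\ne u})$.

---

Anyone can compare the indices behind two ciphertexts by computing $s_{uv}\oplus s_{vu}$.

### 2.1 Secrecy

For a realizable $P$, cut the ordered support into maximal runs of equal label. Let $\mathrm{Runs}(P)$ list the labels and probabilities of these at most $k+1$ runs.

**Lemma 1.** *Algorithm 1 is $(n,\delta)$-feature-secret and $(n,\delta)$-secret up to $\mathrm{Runs}$.*

*Proof.* Fix indices $j_1<\dots<j_n$. The tuple $(u_a)=(\rho(j_a))$ is uniform among tuples of distinct elements. Condition on $\rho$. If only one of $s_{uv},s_{vu}$ is visible, it is uniform. If both are visible, say with $u=u_a$ and $v=u_b$, they are uniform subject to an XOR determined by $a,b,u_a,u_b$. Different pairs are independent. Thus the sorted ciphertexts have a distribution that does not depend on the indices.

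In (1), the values $\nu_i$ are distinct except with probability $\delta$, independently of the records. On this event, the view is obtained by taking the sorted ciphertexts above, attaching the sorted label sequence, and permuting uniformly. The sorted label sequence is determined by the numbers of draws in the runs, so its distribution depends only on $\mathrm{Runs}(P)$. ∎

For thresholds of a fixed direction, $\mathrm{Runs}(P)$ carries only the label frequency.

### 2.2 Utility Analysis

**Definition 3 (Capacity).** *Let $\mathcal Z$ be countable. A tuple of labeled ciphertexts is possible if it is the view of some realizable source with positive probability. The capacity of a scheme is the supremum of the lengths of ciphertext tuples all of whose labelings are possible.*

Suppose the server's model class $H$ contains, for every key and every $c\in C$, a function that labels each ciphertext of each $x$ by $c(x)$. This is the exact version of a proper transformation in [XD21]. The capacity is then at most the VC dimension of $H$.

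**Lemma 2.** *Algorithm 1 has capacity at most $k+1$, and has a learner with $\mathrm{err}(m)\le(k+1)/(m+1)$.*

*Proof.* In a possible tuple, equal ciphertexts have equal labels, and labels change at most $k$ times in the publicly computable order. Hence any $k+2$ ciphertexts have an impossible labeling.

Predict the label of the largest training ciphertext that does not exceed the test ciphertext, or $0$ if there is none. Leave one of $m+1$ samples out. It is mispredicted only if it has no tie and is either the smallest or differs in label from its predecessor. At most $k+1$ samples qualify, and exchangeability gives the bound. ∎

## 3 Random Homophones and Label-Only Secrecy

We now remove the bound on $n$ and the leakage of the runs.

### 3.1 Overview of Strategy

Give each $x$ a table of random names with weights, and encode $x$ by drawing a name according to its weight. The server learns by memorizing the labels of frequent names. Within a class where $x$ has probability $p_x$, a name of weight $w$ has frequency $p_xw$. The adversary sees the union of the rescaled tables, and we want this union to look like a single table.

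Let the weights of $x$ form a Poisson process with intensity proportional to $r_xw^{-1-\alpha}dw$. The rescaled union is then a process of the same kind, with rate $\sum_xp_x^\alpha r_x$. Everything the adversary could learn is reduced to this one number.

For $\alpha=1$ and independent Cauchy rates, the number has the same distribution for every $p$, but the weights have infinite sum. We therefore take $\alpha$ slightly below $1$ and keep the total weight slightly below $1$. The remaining probability goes to fresh random names. This avoids normalizing the weights, which would destroy the Poisson structure.

### 3.2 Algorithm Description

Given $\epsilon,\delta\in(0,1]$, set

$$\gamma=\frac\epsilon6,\qquad \sigma=\frac{\gamma\delta}{8N},\qquad \eta=\sigma^2,\qquad\alpha=1-\eta,\qquad w_0=\gamma^{1/\eta}.\tag{3}$$

A *table* $\Pi$ is a countable set of pairs $(w,u)$, with weight $w>0$ and name $u\in[0,1]$. If its total weight $W$ is at most $1$, define

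$$\mu[\Pi]=\sum_{(w,u)\in\Pi}w\,\delta_u+(1-W)\,\mathrm{Unif}[0,1],$$

where $\delta_u$ is a point mass. Otherwise put $\mu[\Pi]=\mathrm{Unif}[0,1]$.

A *table of rate* $r\ge0$ is a Poisson process with intensity $r\eta\,w^{-1-\alpha}\,dw\,du$. A *free table* is drawn by setting $r=1-2\gamma+\sigma g$, with $g$ standard Cauchy, and taking a table of rate $r^+=\max(r,0)$. The draw is *good* if:

- (G1) $1-3\gamma\le r\le1-\gamma$;
- (G2) the total weight is at most $1$;
- (G3) the weights that are at least $w_0$ sum to at least $1-5\gamma$;
- (G4) some weight is at least $\eta^2$.

---

**Algorithm 2** Stable Homophonic Transformation

**Phase 1 - Key Generation.** Independently for each $x\in\mathcal X$, draw a free table $\Pi_x$ conditioned on being good.

**Phase 2 - Transformation.** Use $T_K(x)=\mu[\Pi_x]$.

**Phase 3 - Training.** The server returns the model that repeats the observed label on each training ciphertext and outputs $0$ elsewhere.

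---

## 4 Privacy and Utility Analysis

For any source, let $\Lambda(P)$ be the distribution of the number $P(y=1\mid x)$ when $x$ is drawn from $P$. If $y$ is a function of $x$, then $\Lambda(P)$ is determined by the label frequency.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1]$, so that $\eta=(\epsilon\delta/48N)^2$. Algorithm 2 has the following properties.*

*(a) There are distributions $\mathrm{Sim}(\lambda)$ such that $\mathrm{View}_\infty(P)$ is within $\delta$ of $\mathrm{Sim}(\Lambda(P))$ for every source. In particular, the scheme is $(\infty,\delta)$-label-only secret for $C=\{0,1\}^{\mathcal X}$.*

*(b) For this class,*
$$\mathrm{err}(m)\le\frac{5\epsilon}6+\frac{N(6/\epsilon)^{1/\eta}}{m+1}.$$

*(c) If the user evaluates the model on the heaviest name of $x$, then the denoising factor is at most $\lceil\eta^{-2}\rceil$ and*
$$\mathrm{err}(m)\le\frac{N}{\eta^2(m+1)}.$$

By (c), taken with $\epsilon=1$, the user needs a number of samples polynomial in $N$, $1/\delta$ and the inverse error. By (a), no number of samples helps the adversary.

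We need two lemmas. The proof of the first is in Appendix A.

**Lemma 3.** *A free table fails to be good with probability at most $\delta/(4N)$.*

**Lemma 4.** *Let $p$ be a probability vector on $t$ points, and let $r,r_1,\dots,r_t$ be independent copies of $1-2\gamma+\sigma g$. Then $\sum_xp_x^\alpha r_x$ is within distance $\sigma t$ of $r$.*

*Proof.* Put $A=\sum_xp_x^\alpha$. Concavity gives $1\le A\le t^\eta\le1+\eta t$. A convex combination of independent standard Cauchy variables is standard Cauchy, so the sum is distributed as $Ar$.

The Cauchy density of scale $A\sigma$ is at least $1/A$ times the density of scale $\sigma$ with the same center. Changing the scale therefore costs at most $1-1/A\le A-1$. Shifting a Cauchy distribution of scale $\sigma$ by $h$ costs $\Pr[|\sigma g|\le h/2]\le h/(\pi\sigma)$, and here $h\le A-1$. Since $\sigma\le1/2$, the total is at most $(A-1)/\sigma\le\sigma t$. ∎

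*Proof of Theorem 1.* (a) Suppose $\Lambda(P)$ takes the values $q_1,\dots,q_J$ with positive probabilities $a_1,\dots,a_J$. Let $\mathcal X_j$ consist of the supported features with $P(y=1\mid x)=q_j$. For $x\in\mathcal X_j$ put $p_x=P(x)/a_j$, and define the merged tables

$$\Pi^{(j)}=\bigcup_{x\in\mathcal X_j}\{(p_xw,u):(w,u)\in\Pi_x\}.$$

By (G2), $\sum_{x\in\mathcal X_j}p_x\,\mu[\Pi_x]=\mu[\Pi^{(j)}]$. Given the key, the view is therefore an i.i.d. sequence from

$$\sum_{j=1}^Ja_j\;\mu[\Pi^{(j)}]\otimes\mathrm{Bernoulli}(q_j).\tag{4}$$

The simulator draws $J$ independent free tables, substitutes them in (4), and outputs an infinite i.i.d. sequence. It uses only $\Lambda(P)$. It suffices to show that $(\Pi^{(j)})_{j\le J}$ is within $\delta$ of $J$ independent free tables.

First drop the conditioning in Phase 1. By Lemma 3, this costs at most $\delta/4$. The map $w\mapsto p_xw$ sends $w^{-1-\alpha}dw$ to $p_x^\alpha w^{-1-\alpha}dw$. A union of independent Poisson processes is Poisson with the sum of their intensities [Kin93]. Hence, given $(r_x)$, the merged tables are independent, with rates

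$$\sum_{x\in\mathcal X_j}p_x^\alpha r_x^+.$$

It remains to compare this vector of rates with that of free tables. The rates equal $(\sum_{x\in\mathcal X_j}p_x^\alpha r_x)^+$ unless some $r_x$ is negative, which has probability at most $\delta/4$ by Lemma 3. The sets $\mathcal X_j$ are disjoint, so the latter sums are independent. By Lemma 4, replacing them by independent copies of $r$ costs at most $\sum_j\sigma|\mathcal X_j|\le\sigma N$. The total is at most $\delta/2+\sigma N\le\delta$.

(b) Almost surely all names in the key are distinct, so a name of $x$ always carries the label of $x$. Suppose a name appears in one draw with probability $\pi$. It is the test ciphertext while absent from training with probability $\pi(1-\pi)^m\le1/(m+1)$. By (G2), at most $N/w_0$ names have weight at least $w_0$. By (G3), the test ciphertext is one of them except with probability $5\gamma$. Adding these terms gives (b).

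(c) By (G4), the heaviest name of $x$ has weight at least $\eta^2$, which bounds the denoising factor. The error is at most

$$\sum_xP(x)\big(1-\eta^2P(x)\big)^m\le\frac N{\eta^2(m+1)}.\qquad∎$$

**Finite Ciphertexts:** Real names are only a convenience. Truncating each ciphertext to $\ell$ bits is post-processing, so (a) still holds for $n=\infty$. Goodness does not involve the names, which remain independent and uniform. Truncation therefore adds at most $m2^{-\ell}$ to the errors in (b) and (c). The transformation becomes an $N\times2^\ell$ stochastic matrix with real entries.

## 5 The Price of a Trapdoor

The sample bounds above grow with $N$ or $\mathrm{cr}(C)$, whereas learning in the clear achieves $\mathrm{err}(m)\le \mathrm{VC}(C)/(m+1)$ [HLW94]. We now show that such growth is necessary, even under a weak notion of secrecy.

**Definition 4 (Bounded Leakage).** *A scheme leaks at most $b$ bits at horizon $n$ if there is a list of at most $2^b$ distributions on $\mathcal Z^n$ with the following property. For every nonempty $S\subseteq\mathcal X$, the ciphertexts of $n$ uniform draws from $S$ are within $1/2$ of some distribution in the list.*

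The property passes to smaller horizons. For $\delta\le1/2$, feature secrecy gives $b=0$. Label-only secrecy gives $b\le2\log(N+1)$, because under a fixed concept these sources have at most $(N+1)^2$ different label frequencies.

### 5.1 A Ciphertext-Only Attack

For a distribution $Q$ on $C$, define $d_Q(x,x')=\Pr_{c\sim Q}[c(x)\ne c(x')]$. A set is *$\theta$-separated* if its distinct points are at $d_Q$-distance at least $\theta$.

Carlini et al. [CDG+21] identify an encoded instance by running the learner on many concepts, which requires knowing the training plaintexts. Our adversary tries every possible training set, and we show that there are too few of them to explain the data by chance.

**Lemma 5.** *Let $s\ge1$ and $q\ge17R$ be integers, and let $A\subseteq\mathcal X$ be $\theta$-separated, with $\theta>0$ and $|A|=sq$. Suppose a scheme with denoising factor $R$ has $\mathrm{err}(m)\le\theta/40$ and leaks at most $b$ bits at horizon $m+3Rs$. Then*

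$$s\log\frac q{17R}\le2\big(m\log(sq)+b+2\big).\tag{5}$$

*Proof.* Let $V$ be a tuple of $m+3Rs$ ciphertexts, and let $g\in A^m$ be a guess of its first $m$ plaintexts. For $c\in C$, train the learner on $(z_i,c(g_i))_{i\le m}$, and let $f_c(z)$ be the probability that the resulting model outputs $1$ on $z$. Decode $z$ to a point $\hat x\in A$ minimizing

$$\Delta(x')=\mathbb E_{c\sim Q}|f_c(z)-c(x')|,$$

breaking ties in a fixed way. Let $L_g(V)$ be the set obtained by decoding the last $3Rs$ ciphertexts.

Split $A$ into $s$ blocks of size $q$, and let $S$ contain one point of each block. Say that $V$ *explains* $S$ if $|L_g(V)\cap S|\ge s/2$ for some $g$.

*The real ciphertexts explain $S$.* Let $V$ come from uniform draws from $S$, and let $g$ be the correct guess. Take $x$ uniform in $S$ and $z\sim T_K^*(x)$. The transformation does not depend on labels, so (2) applies to every $c$ and gives $\mathbb E\Delta(x)\le\theta/40$. If $\hat x\ne x$, then

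$$\theta\le d_Q(x,\hat x)\le\Delta(x)+\Delta(\hat x)\le2\Delta(x).$$

Decoding thus fails with probability at most $1/20$.

Write $T_K(x)$ as a mixture that gives weight $1/R$ to $T_K^*(x)$, and mark the draws that use this component. A given $x\in S$ has no marked draw among the last $3Rs$ with probability at most $e^{-3}<1/20$. Otherwise its first marked draw is a fresh sample of $T_K^*(x)$. The expected fraction of $S$ missing from $L_g(V)$ is therefore at most $1/10$. By Markov's inequality, $V$ explains $S$ with probability at least $4/5$. Consequently, for every $S$, a sample from some distribution in the list explains $S$ with probability at least $3/10$.

*A fixed $V$ explains few sets.* Choose the point of each block uniformly and independently. For fixed $V$ and $g$, the count $|L_g(V)\cap S|$ is a sum of independent indicators with mean $\lambda\le3Rs/q$. With $h=\lceil s/2\rceil$, it reaches $h$ with probability at most

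$$\frac{\lambda^h}{h!}\le\Big(\frac{e\lambda}h\Big)^h\le\Big(\frac{17R}q\Big)^{s/2}.$$

Summing over guesses and over the list, and averaging over $S$, gives

$$\frac3{10}\le2^b(sq)^m\Big(\frac{17R}q\Big)^{s/2}.$$

Taking logarithms yields (5). ∎

The proof also shows why correspondences must be withheld. An adversary with $m$ matched pairs knows $g$, and can decode further ciphertexts under any scheme with $R=1$ and this accuracy.

**Corollary 1.** *Suppose a scheme with denoising factor $R$ has $\mathrm{err}(m)\le\theta/40$ for some $\theta>0$, and leaks at most $b$ bits at horizon $N$. Then the size $M$ of any $\theta$-separated set satisfies*

$$M\le68R\,(m\log N+b+3).$$

*Proof.* Suppose not, and take $q=34R$ and $s=\lfloor M/q\rfloor\ge1$. Then $m\le M/68$, so $m+3Rs\le M\le N$. Lemma 5 gives $s\le2(m\log N+b+2)$. Since $M<34R(s+1)$, this is a contradiction. ∎

**Theorem 2.** *Let $C$ contain the coordinate functions on $\mathcal X=\{0,1\}^d$, as the class of linear classifiers does. Suppose $\mathrm{err}(m)\le1/160$, and let $b\ge0$ be an integer.*

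*(a) If the scheme leaks at most $b$ bits at horizon $2^d$, then $68R(md+b+3)\ge e^{d/8}$.*

*(b) If $R=1$ and $17(4m+b+1)\le e^{d/16}$, the scheme leaks more than $b$ bits already at horizon $13m+3b+3$.*

*Proof.* Let $Q$ be uniform on the coordinate functions. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. Greedy selection therefore gives a $\frac14$-separated set of size at least $e^{d/8}$. Corollary 1 gives (a).

For (b), put $s=4m+b+1$ and $q=289s$, so that $sq=(17s)^2\le e^{d/8}$. If the leakage at horizon $m+3s$ were at most $b$, then (5) would give $(b+1)\log(17s)\le2b+4$. This is false because $\log(17s)>4$. ∎

Thus the merely linear advantage noticed in [XD21] persists for every scheme with $R=1$ until $m$ is exponential in $d$. At exponential cost the advantage becomes infinite. For label-only secrecy with $n=\infty$, $\delta=1/2$ and error $1/160$, Theorems 1(c) and 2(a) show that the least possible $R(m+1)$ is $2^{\Theta(d)}$.

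### 5.2 Characterization by the Crossing Number

Corollary 1 holds for every $Q$. Reweighting the concepts turns it into an ordering of the domain.

**Theorem 3.** *Suppose a scheme with $R=1$ has $\mathrm{err}(m)\le\kappa/(m+1)$ for all $m\ge0$, and leaks at most $b$ bits at horizon $N$. Then*

$$\mathrm{cr}(C)\le11000\,\kappa\log^2N+272(b+3).$$

The proof is in Appendix B. Together with Lemmas 1 and 2, it determines the best $\kappa$ among $(n,\delta)$-feature-secret schemes within a factor $O(\log^2N)$. This holds for every class with at least two concepts, every finite $n\ge N$ and every $0<\delta\le1/2$.

For capacity and small $\delta$, the logarithms disappear.

**Theorem 4.** *For all $N$ and $D$ there is $\delta_0>0$ such that, if $C$ has an $(N,\delta_0)$-feature-secret scheme of capacity at most $D$, then $\mathrm{cr}(C)\le2D$.*

The proof is in Appendix C. Now allow $\mathcal X$ to be infinite, and let $\mathrm{cr}(C)$ be the supremum over its finite subdomains. Let $D^*(C)$ be the least $D$, possibly infinite, such that every finite subdomain has an $(n,\delta)$-feature-secret scheme of capacity at most $D$ for all $n<\infty$ and $\delta>0$. Lemmas 1 and 2 and Theorem 4 give the following.

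**Corollary 2.** *Every concept class satisfies*

$$\tfrac12\,\mathrm{cr}(C)\le D^*(C)\le\mathrm{cr}(C)+1.$$

**Examples:** Unions of $t$ intervals have crossing number at most $2t$ on any ordered domain. For halfspaces on the grid $[g]^d$ with $g\ge2$, every pair of points is separated by one of $d(g-1)$ axis-parallel halfspaces. Averaging over consecutive pairs gives $\mathrm{cr}\ge(g^d-1)/(d(g-1))$. Hence $D^*$ is infinite already for halfplanes.

The criterion is incomparable with approximate differentially private learnability, which is equivalent to finite Littlestone dimension [ALMM19, BLM20]. Thresholds have crossing number one and unbounded Littlestone dimension. Lines in a projective plane of order $q$ have Littlestone dimension two. However, each pair of its $N$ points is separated by $2q$ of its $N$ lines, so the crossing number is at least $2q(N-1)/N\ge q$.

## 6 Related Works

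**Instance Encoding:** InstaHide [HSLA20], DAUnTLeSS [XD21], NeuraCrypt [YEO+21] and PEOPL [EYD+23] all train on randomly encoded samples. The perfectly secret transformation of [XD21] depends on the dataset, and their guarantees for random transformations cover $\Theta(d)$ samples in dimension $d$. The ideal encoder of [YEO+21] reveals only labels, but is built from the target concept. Xiao, Suh and Devadas [XSD24] bound the leakage of masking, mixing and permutation with added noise, and Maeng et al. [MGKS23] bound inversion through Fisher information. To our knowledge, Theorem 1 is the first label-only guarantee for unlimited samples with a key independent of both the data and the concept.

**Impossibility Results:** The barriers of [CDG+21] concern encoders without a secret key. Those of [CGJ+21] give the adversary an encoding oracle, or require the encoder to preserve the concept within the plaintext space. Xiao, Suh and Devadas [XSD24] rule out worst-case cryptographic security for nontrivial learnable transformations. Our secrecy notion concerns unlinked samples and gives no oracle access. We know of no earlier characterization of the concept classes that admit a keyed encoding.

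**Frequency Hiding:** Frequency-smoothing encryption [LP18] and Poisson salt allocation [PGW19] assign homophones using the plaintext distribution or an estimate of it. Algorithm 2 uses no such information. The idea that Zipf-like weights can absorb an arbitrary distribution also underlies the embezzling states of van Dam and Hayden [vDH03]. Their closeness guarantee is for one copy, whereas ours must survive infinitely many draws. Cauchy stability is a standard tool in sketching [Ind06].

**Orders and Learning:** Bun and Zhandry [BZ16] observed that thresholds remain learnable under order-revealing encryption. Appendix B uses the reweighting method of [Wel88, CW89]. The last step of Appendix C is the finite form of a classical fact from model theory, that alternation along an indiscernible sequence is bounded by the VC dimension [Sim15]. Ramsey's theorem was applied to private learning in [ALMM19], there on plaintexts rather than ciphertexts.

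## 7 Conclusion

Information-theoretic trapdoors for learning exist. A single data-independent key can support learning and hide everything but the label frequency, however often it is reused. The cost of hiding features is governed by the crossing number, so ordering the domain is essentially the best that any transformation of single records can do.

Two quantitative gaps remain. One is the factor $\log^2N$ in Theorem 3. The other concerns label-only secrecy without denoising, where Theorem 1(b) uses a number of samples exponential in $N^2$ and our lower bounds are only polynomial in $N$.

## A Proof of Lemma 3

*Proof.* Condition (G1) fails with probability $\Pr[|g|>\gamma/\sigma]\le\sigma/\gamma$. Fix a rate satisfying (G1), so that $1/2\le r\le1-\gamma$. For a Poisson process with intensity $\nu$, the sum of a function $h$ over its points has mean $\int h\,d\nu$ and variance $\int h^2d\nu$ [Kin93].

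For (G2), the expected number of weights above $1$ is $r\eta/\alpha\le2\eta$. The weights in $(0,1]$ have a sum with mean $r\le1-\gamma$ and variance $r\eta/(2-\alpha)\le\eta$. By Chebyshev's inequality, (G2) fails with probability at most $2\eta+\eta/\gamma^2$.

For (G3), the weights in $[w_0,1]$ have a sum with variance at most $\eta$ and mean

$$r(1-w_0^\eta)=r(1-\gamma)\ge1-4\gamma.$$

So (G3) fails with probability at most $\eta/\gamma^2$.

For (G4), the number of weights that are at least $\eta^2$ is Poisson with mean

$$\frac{r\eta^{1-2\alpha}}\alpha\ge\frac{\eta^{2\eta}}{2\eta}\ge\frac1{4\eta},$$

since $\eta^{2\eta}\ge1/2$ for $\eta\le1/4$. This number is zero with probability at most $e^{-1/(4\eta)}\le4\eta$.

As $\gamma\le1/6$, the total failure probability is at most

$$\frac\sigma\gamma+\frac{3\eta}{\gamma^2}=\frac\delta{8N}+3\Big(\frac\delta{8N}\Big)^2\le\frac\delta{4N}.\qquad∎$$

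## B Proof of Theorem 3

*Proof.* Put $M_0=136(b+3)$. We first show that, for every $Q$, any $M\ge M_0$ points contain a pair with

$$d_Q(x,x')\le\frac{5440\,\kappa\log N}M.\tag{6}$$

Let $\theta$ be their minimum distance, and assume $\theta>0$. For $m=\lfloor40\kappa/\theta\rfloor$ we have $\mathrm{err}(m)\le\theta/40$. Corollary 1 gives $M\le2720\,\kappa\log N/\theta+M/2$, which is (6).

We now build a spanning tree on $\mathcal X$. Initially all points are active and every concept has weight one. While the number $M$ of active points is at least $M_0$, let $Q$ be proportional to the weights and join an active pair satisfying (6). Deactivate one endpoint, and double the weight of each concept that separates the pair.

Each step multiplies the total weight by $1+d_Q(x,x')$. Since $\sum_{M=2}^N1/M\le\ln N$, the final total weight is at most $|C|\,2^{5440\kappa\log^2N}$. A concept that separates $t$ of the chosen pairs has weight $2^t$. Join the remaining active points by a path. We obtain a spanning tree in which each concept separates at most

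$$\log|C|+5440\,\kappa\log^2N+M_0\tag{7}$$

edges.

To bound $|C|$, let $v=\mathrm{VC}(C)$. If $v\ge1$, take the uniform distribution on $v$ shattered points, with a uniformly random labeling and $m=\lfloor v/2\rfloor$. The test point is absent from training with probability at least $1/2$, and its label is then independent of the prediction. Hence $\mathrm{err}(m)\ge1/4$, and $v\le8\kappa$. Sauer's bound $|C|\le(N+1)^v$ [Sau72] now gives $\log|C|\le16\kappa\log N$.

Finally, order $\mathcal X$ by first visits in a depth-first traversal of the tree. The traversal uses each edge twice, so each concept changes value at most twice as often as the bound (7). This is at most $11000\,\kappa\log^2N+272(b+3)$. ∎

## C Proof of Theorem 4

*Proof.* We may assume $N>D+1$, because $\mathrm{cr}(C)\le N-1$.

Color each tuple in $\mathcal Z^{D+1}$ by its lexicographically first impossible labeling, which exists by the capacity bound. Call a tuple in $\mathcal Z^N$ *homogeneous* if all its subsequences of length $D+1$ have the same color. Let $\mathcal E$ be the set of tuples that have a homogeneous permutation.

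By Ramsey's theorem [Ram30], there is $t=t(N,D)$ such that every coloring of the $(D+1)$-subsets of $[t]$ with $2^{D+1}$ colors has a monochromatic set of size $N$. Thus any $t$ ciphertexts contain a homogeneous subsequence of length $N$. Ciphertexts from a source are exchangeable, so under every source

$$\Pr[(z_1,\dots,z_N)\in\mathcal E]\ge\beta:=\binom tN^{-1}.\tag{8}$$

This step uses no secrecy. We next use secrecy, with $\delta_0=7^{-N}\beta$, to show that $\mathcal E$ can occur when the plaintexts are all distinct.

For $\mathbf x\in\mathcal X^N$, let $\phi(\mathbf x)$ be the probability that its ciphertexts lie in $\mathcal E$. The function $\phi$ is symmetric, so it takes one value $\phi_*$ on all enumerations of $\mathcal X$. For nonempty $S\subseteq\mathcal X$, let $F(S)$ be the average of $\phi$ over $S^N$. Inclusion–exclusion gives

$$N!\,\phi_*=\sum_{\emptyset\ne S\subseteq\mathcal X}(-1)^{N-|S|}|S|^NF(S).\tag{9}$$

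The coefficients on the right sum to $N!$, and their absolute values sum to at most $2^NN^N\le(2e)^NN!$.

By feature secrecy, all the values $F(S)$ are within $\delta_0$ of one number $F_0$. By (8), $F_0\ge\beta-\delta_0$. Hence (9) gives

$$\phi_*\ge\beta-\delta_0\big(1+(2e)^N\big)>0.$$

Since $\mathcal Z$ is countable, some enumeration $(x_1,\dots,x_N)$ of $\mathcal X$ is encrypted with positive probability to a particular homogeneous tuple $(z_1,\dots,z_N)$. Let $\tau\in\{0,1\}^{D+1}$ be its common color.

Fix $c\in C$. Every subsequence of $((z_i,c(x_i)))_{i\le N}$ is possible under the uniform source labeled by $c$. Therefore $\tau$ is not a subsequence of $c(x_1)\cdots c(x_N)$. A binary word with at least $2D+1$ changes has $D+1$ successive pairs of runs, each pair containing both symbols, so it contains every word of length $D+1$ as a subsequence. Hence $c$ changes value at most $2D$ times along $x_1,\dots,x_N$. The enumeration does not depend on $c$, so $\mathrm{cr}(C)\le2D$. ∎
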